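# Quantile Regression over Bounded Function Classes by an Order-Optimal Number of Least Squares Fits

Claude

*Autonomous unpublished manuscript*

**Abstract:** Surrogate least squares methods estimate a conditional quantile by passing transformed responses to a least squares solver. Their theory for functional linear operator models assumes errors independent of the predictor and a consistent initial value. We remove both assumptions and determine how many fits are needed. The model is any uniformly bounded class of functions of the observed covariates, convex or not, for which a least squares solver is available. On the range of the class, the conditional distribution function must leave the quantile level at rate at least $\mu$. The conditional density is at most $\kappa\mu$, where $2\le\kappa\le\infty$. For fixed small $\mu$, a correctly specified model and a large sample, the worst-case number of fits needed for a small mean squared error $\delta^2$ is of exact order $\kappa\log\{1+1/(\kappa\delta^2)\}$. With $O(\kappa\log^2\kappa)$ further fits, the statistical error is within an absolute constant of the usual complexity bound for the check loss minimizer. The lower bound covers every procedure that knows the class only through the solver. It holds even if the solver is exact, arbitrary weights are allowed, and fits are run in parallel. For the history index model with a bounded, observed predictor and Hölder coefficients of order above $1/2$, $O(\log n)$ fits attain the optimal rate when $\kappa$ is finite.

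*Key words and phrases:* Heterogeneous errors, History index, Longitudinal data, Oracle complexity, Quantile regression, Surrogate least squares.

## 1. Introduction

Methods for a new regression model are usually developed first for the squared loss. It is therefore useful to know when a least squares solver can also deliver conditional quantiles. Zhou, Lai and Kong (2025) pursued this question for the functional linear operator quantile regression model

$$Q_{Y|X}(t;\tau)=\alpha_\tau(t)+(\mathcal L_X\beta_\tau)(t). \tag{1.1}$$

Following Chen et al. (2020), they replace the response by a surrogate, essentially $m+\{\tau-I(Y\le m)\}/\hat p$, where $m$ is the current fit and $\hat p$ estimates the residual density at zero. They then refit by least squares. One of their examples is the history index model of Şentürk and Müller (2010), whose regression functions form a nonconvex class.

Their work leaves three questions. Can such a transformation handle errors that depend on the predictor? They name this as the main limitation of their method. Can the consistent initial value in their theorems be dropped? And does a constant number of iterations, which they obtain in their setting, suffice in general?

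For linear classes, reductions to least squares are well known. Hunter and Lange (2000) used weighted fits, and Heng, Zhou and Lange (2025) used unweighted fits to shifted responses. Tan, Battey and Zhou (2022) treated heterogeneous errors in distributed linear quantile regression by smoothing. For general classes, Langford, Oliveira and Zadrozny (2006) reduced quantile regression to classification, and gradient boosting (Friedman, 2001) fits signs of residuals by least squares. General bounds for greedy optimization over a convex hull (Zhang, 2003; Lan, 2013) correspond, in our notation, to order $\kappa/\delta^2$ steps, or $\delta^{-4}$ steps without a density bound. Geometric convergence of greedy steps is known for smooth, strongly convex objectives (Shalev-Shwartz, Srebro and Zhang, 2010). The closest statistical results concern Q-aggregation of a finite class (Dai, Rigollet and Zhang, 2012; Lecué and Rigollet, 2014). To our knowledge, none of these works determines the number of least squares fits that quantile regression needs.

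There are three difficulties. (a) On a nonconvex class the basic iteration can stop at a wrong answer. (b) The empirical check loss is piecewise linear, and many fits to one sample can jointly overfit it. (c) A lower bound must rule out every use of an exact solver, including Newton-type weights and weights concentrated on a few observations.

This article makes three contributions. First, we give an algorithm that works from any initial value, for any bounded class, with heterogeneous errors and arbitrary dependence within subjects. Its statistical error matches the usual bound for the check loss minimizer. Second, we prove a matching lower bound on the number of fits. For fixed $\mu$ and small $\delta$, the answer is of order $\kappa\log(1/\delta)$ for bounded densities and $\delta^{-2}$ when the density is unrestricted. So the first two questions have positive answers, and the third has a negative answer for procedures that use the solver as a black box. Third, we obtain convergence rates for the three models of Zhou, Lai and Kong (2025).

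Section 2 presents the model, the algorithm and the main theorems. Section 3 treats the functional models, and Section 4 concludes. All proofs are in the Supplementary Material at the end of the article.

## 2. Methodology

### 2.1 Quantile regression model with a least squares solver

We observe $n$ independent and identically distributed subjects. Subject $i$ contributes pairs $(Z_{ij},Y_{ij})$, $j=1,\dots,N_i$, with $N_i\ge1$ and any dependence among the pairs. In model (1.1), $Z_{ij}=(X_i,T_{ij})$ and $Y_{ij}$ is the response recorded at time $T_{ij}$. Write

$$P_n\varphi=\frac1n\sum_{i=1}^n\frac1{N_i}\sum_{j=1}^{N_i}\varphi(Z_{ij},Y_{ij}).$$

Let $(Z_i,Y_i)$ be a uniformly chosen visit of subject $i$, let $P$ be its law, and put $\|f\|^2=Pf^2$. Let $F(\cdot|z)$ be the conditional distribution function under $P$, and $Q(z)$ its $\tau$th quantile. With $\rho_\tau(x)=(\tau-1/2)x+|x|/2$, the excess risk is

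$$\mathcal E(f)=P\{\rho_\tau(Y-f(Z))-\rho_\tau(Y-Q(Z))\}.$$

The model is a class $\mathcal F$ of functions with values in $[-1,1]$. Other bounds are handled by rescaling. We assume that $\mathcal F$ is separable in the supremum norm. A *solver with tolerance $\varepsilon\ge0$* maps any responses $\widetilde Y_{ij}$ measurably to some $g\in\mathcal F$ with

$$P_n(\widetilde Y-g)^2\le\inf_{f\in\mathcal F}P_n(\widetilde Y-f)^2+\varepsilon. \tag{2.1}$$

One call is a *fit*. For the analysis we fix any $f^\circ\in\mathcal F$. In a correctly specified model we take $f^\circ=Q$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

### 2.2 Estimation strategy

To see difficulty (a), let $\mathcal F$ consist of the constants 0 and 1, and let $Q=1$. At $m=0$ the population surrogate has mean $\{\tau-F(0)\}/F'(0)$. If this is below $1/2$, every fit returns 0.

We therefore take a long step in the surrogate and average many fits. The average may leave $\mathcal F$, although each fit stays in it. Every observation chooses its surrogate by an online rule, as in the game-theoretic view of boosting (Freund and Schapire, 1996; Brukhim et al., 2020). Let $\operatorname{clip}$ denote projection onto $[-1,1]$, and let $0/0=\operatorname{sign}(0)=0$. The constants $\mu$, $L$ and $\kappa=L/\mu$ are defined in Section 2.3.

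**Algorithm 1: one epoch.**

*Input:* a function $m$, a length $K\ge9$, and a rule.

1. At each observation set $R_0=K(Y-m)$ and $W_0=|R_0|/2$.
2. For $k=1,\dots,K$:
   - Set $\sigma_k=\operatorname{sign}(R_{k-1})$ under the *sign rule*, or $\sigma_k=\operatorname{clip}(R_{k-1}/W_{k-1})$ under the *clipped rule*. Put $\psi_k=\tau-1/2+\sigma_k/2$.
   - Let $g_k$ be the fit to $\widetilde Y=m+9\psi_k/\mu$.
   - Update $R_k=R_{k-1}+Y-g_k$ and $W_k=\{W_{k-1}^2+(Y-g_k)^2\}^{1/2}$.

*Output:* $m^+=(m+\bar g)/2$, where $\bar g=K^{-1}\sum_kg_k$.

The update of $W_k$ is the adaptive scaling of Duchi, Hazan and Singer (2011). Its starting value, proportional to the current residual, is what resolves difficulty (b).

**Algorithm 2: the estimator.**

*Input:* $\delta\in(0,1]$ and any initial $m\in\mathcal F$, which may depend on the data.

- *Stage I.* Run clipped epochs of lengths $\lceil9(5/4)^t\rceil$, $t=0,1,\dots$. Stop after the first epoch of length at least $\min\{\kappa,(\mu\delta)^{-2}\}$. If $\mu L\delta^2\ge1$, skip the other stages.
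- *Stage II.* Run $\lceil\log_{3/2}\{1/(\mu L\delta^2)\}\rceil$ sign epochs of length $\lceil145\kappa\rceil$.
- *Stage III.* Run $\lceil3\log_{3/2}\kappa\rceil$ clipped epochs of length $\lceil C_0\kappa\log(2\kappa)\rceil$, where $C_0$ is a large absolute constant.

*Output:* the final average $\hat m$, and a fit $\hat f\in\mathcal F$ drawn uniformly from the last epoch.

### 2.3 Theoretical guarantees

**Condition 1.** $|Q|\le1$, and for some $\mu\in(0,1/2]$ we have $|F(y|z)-\tau|\ge\mu|y-Q(z)|$ for all $z$ and all $|y|\le1$.

**Condition 2.** Each $F(\cdot|z)$ has a density bounded by $L\in[\mu,\infty]$. The value $L=\infty$ means that nothing is assumed, so atoms are allowed.

**Condition 3.** Let $\xi_1,\dots,\xi_n$ be standard normal, independent of each other and of the data. The number $\delta_n$ satisfies, for all $0<\theta\le\mu$,

$$\mathcal G(\theta):=\mathrm E\sup_{f\in\mathcal F}\Big\{\frac1n\sum_{i=1}^n\xi_i(f-f^\circ)(Z_i)-\theta\|f-f^\circ\|^2\Big\}\le\frac{\mu^2\delta_n^2}{\theta}.$$

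**Remark 2.1.** Conditions 1 and 2 require no moments of $Y$ and no regularity in $z$. If $|Q|\le1$, they hold with finite $\kappa$ when the conditional densities are uniformly bounded, uniformly Lipschitz, and bounded away from zero at the quantile. Condition 3 only defines the statistical error. It is a version of the offset complexity that Liang, Rakhlin and Sridharan (2015) used for the squared loss. A finite class satisfies it with $\delta_n^2=\log|\mathcal F|/(\mu^2n)$. When $f^\circ=Q$, Lemma S2 gives the minimizer of the empirical check loss a mean squared error of at most $C\delta_n^2$.

**Theorem 2.1.** *Under Conditions 1–3 and (2.1), Algorithm 2 satisfies*

$$\mathrm E\|\hat f-Q\|^2+\mu^{-1}\mathrm E\,\mathcal E(\hat m)\le C\{\delta^2+\delta_n^2+\mu^{-1}\mathcal E(f^\circ)+\varepsilon\}. \tag{2.2}$$

*Stages I and II use at most*

$$C\kappa\log\Big(1+\frac1{\mu^2\kappa\delta^2}\Big) \tag{2.3}$$

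*fits, which is read as $C/(\mu\delta)^2$ when $\kappa=\infty$. Stage III, when it is run, uses at most $C\kappa\log^2(2\kappa)$ fits. If Stage II is run and Stage III is omitted, (2.2) holds with $\kappa^3\delta_n^2$ in place of $\delta_n^2$.*

For the lower bound we take one visit per subject and allow a stronger solver. A *query* consists of arbitrary weights $w_i\ge0$ and responses $t_i\in\mathbb R$. The solver returns an exact minimizer of

$$\mathrm{RSS}(f)=\sum_{i=1}^nw_i\{t_i-f(Z_i)\}^2$$

over $\mathcal F$, as a function on the whole covariate space. An *instance* is a law $P$, a class $\mathcal F$ and such a solver.

A *$(T,M)$-procedure* makes at most $M$ queries in $T$ rounds and then outputs any function. Its queries may depend on the data, on internal randomness and on the answers from earlier rounds. It knows $\tau,\mu,L$ and the law of $Z$, but it learns about $\mathcal F$ only through the solver.

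**Theorem 2.2.** *Let $0<\mu\le\min(\tau,1-\tau)/2$ and $1<\kappa<\infty$. There is $\vartheta\in(0,1)$, depending only on $\kappa$ and at most $9/\kappa$, with the following property. Put $\epsilon_T=(1-\vartheta)^T/(200\kappa)$. For all $n,T,M\ge1$ and every $(T,M)$-procedure, there is an instance with $f^\circ=Q\in\mathcal F$ that satisfies Conditions 1–3 and has*

$$\mathrm E\|\hat f-Q\|^2\ge\epsilon_T,\qquad \delta_n^2\le\frac C\mu\Big\{\frac{\kappa\log(MT/\epsilon_T)}{n\epsilon_T}\Big\}^{1/2}. \tag{2.4}$$

*The class is a union of $T+1$ convex sets. Only four conditional densities occur. They are infinitely differentiable and depend only on $\tau,\mu,L$.*

Let $T^*(\kappa,\delta)$ be the least $T$ with the following property. For some $\delta'>0$ and every $n$, a procedure with $T$ fits has mean squared error at most $\delta^2$ on all instances that satisfy Conditions 1–3 with $f^\circ=Q$ and $\delta_n\le\delta'$.

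**Corollary 2.1.** *Fix $0<\mu\le\min(\tau,1-\tau)/2$. Uniformly over $2\le\kappa\le\infty$ and $0<\delta\le1/35$,*

$$T^*(\kappa,\delta)\asymp\kappa\log\Big(1+\frac1{\kappa\delta^2}\Big),$$

*with constants depending only on $\mu$. The right side is $\delta^{-2}$ when $\kappa=\infty$.*

**Remark 2.2.** With $T$ fixed and $M$ polynomial in $n$, the risk in (2.4) stays bounded away from zero while $\delta_n\to0$. Thus a bounded number of iterations does not even guarantee consistency, for any $\kappa>1$. For fixed $\kappa\ge18$ and $T=\lfloor(\kappa/60)\log n\rfloor$, the risk is still at least of order $n^{-0.3}$, while $\delta_n^2=O(n^{-0.35}\sqrt{\log n})$. Neither the $\sqrt\kappa$ of accelerated gradient methods nor the quadratic convergence of Newton's method (Nesterov, 2004) extends to general classes.

**Remark 2.3.** Theorem 2.1 also applies to any loss $\ell(v,y)$ that is convex and $1/2$-Lipschitz in $v\in\mathbb R$. Replace $Y$ by a random $Y'$ with $P(Y'\le v\mid Y)=1/2+\partial_v^+\ell(v,Y)$ for $|v|\le1$. On $[-1,1]$, the conditional expectation of $\rho_{1/2}(Y'-v)-\rho_{1/2}(Y')$ is then $\ell(v,Y)-\ell(0,Y)$. Conditions 1 and 2 are imposed on $Y'$.

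## 3. Specific functional quantile regression models for longitudinal data

**Theorem 3.1.** *Suppose that $Q\in\mathcal F$, that Conditions 1 and 2 hold with fixed $\mu$ and $L<\infty$, and that the covering numbers in the supremum norm satisfy $\log N(\epsilon,\mathcal F)=O(\epsilon^{-1/\omega})$ for some $\omega>1/2$. Take $\delta=n^{-\omega/(2\omega+1)}$ and a solver with tolerance at most $\delta^2$. From any initial value in $\mathcal F$, Algorithm 2 uses $O(\log n)$ fits and attains*

$$\mathrm E\|\hat f-Q\|^2=O(n^{-2\omega/(2\omega+1)}).$$

In the following models $X$ is uniformly bounded, and the coefficients lie in Hölder balls on compact domains. Each regression function is then Lipschitz in its coefficients for the supremum norm. The entropy condition follows from the classical bound $O(\epsilon^{-d/\omega})$ for a Hölder ball of order $\omega$ in $d$ variables.

### 3.1 Functional varying coefficient QR model

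Here $f(X,t)=\alpha(t)+\beta(t)X(t)$. Theorem 3.1 applies when $\alpha$ and $\beta$ have order $\omega$. The predictor is needed only at the visit times.

### 3.2 Functional linear QR model

Here $f(X,t)=\alpha(t)+\int\beta(s,t)X(s)\,ds$. The theorem applies when $\alpha$ has order $\omega$ and $\beta$ has order $2\omega$. No assumption on the eigenvalues of $X$ is needed.

### 3.3 Functional varying coefficient QR model with history index

Here $f(X,t)=\alpha(t)+\beta(t)\int_0^\Delta\gamma(s)X(t-s)\,ds$, and the class is in general nonconvex. The theorem applies when $\alpha,\beta,\gamma$ have order $\omega$, and $\hat f$ is again a history index function.

In Sections 3.1 and 3.3 the rate cannot be improved in general. With one visit per subject, a uniform visit time and Gaussian errors, it is already the minimax rate for $\alpha$ alone (Stone, 1982).

## 4. Concluding remarks

For bounded classes, a least squares solver suffices for quantile regression with heterogeneous errors, and Corollary 2.1 gives the order of the number of fits.

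The results have four limits. First, the solver must achieve (2.1) on surrogate responses whose conditional mean need not lie in the class. Second, the target is the quantile of the recorded response given the observed covariates. We do not recover quantiles given a latent curve from sparse noisy measurements. Third, the lower bound does not exclude faster algorithms that use the form of a particular class. Fourth, the numerical constants were chosen to keep the proofs short and have not been tuned by simulation.

We do not know whether the additional fits of Stage III are necessary.

## Supplementary Material

### S1. Proof of Theorem 2.1

Consider one epoch. At a given observation write

$$r=Y-m,\quad u_k=g_k-m,\quad s=\frac1K\Big(\sum_ku_k^2\Big)^{1/2},\quad m_k=\frac{Km+g_1+\dots+g_k}{K+k}.$$

**Lemma S1.** *For all values of $Y,m,g_1,\dots,g_K$,*

$$2\rho_\tau(Y-m^+)-\rho_\tau(Y-m)\le\frac1K\sum_k\psi_k(Y-g_k)+D, \tag{S.1}$$

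*where, for the sign rule and the clipped rule respectively,*

$$D=\frac1K\sum_k\big\{|g_k-m_{k-1}|-(K-1)|Y-m_{k-1}|\big\}_+,\qquad D=600\Big(\frac{s^2}{s+|r|}-\frac{s}{18\sqrt K}\Big)_+ .$$

*Proof.* Put $z_k=Y-g_k=r-u_k$. Since $R_0=Kr$ and $R_K=2K(Y-m^+)$, it suffices to prove

$$\mathcal R:=|R_K|-|R_0|-\sum_k\sigma_kz_k\le2KD.$$

For the sign rule, sum the inequality $|R+z|-|R|-\operatorname{sign}(R)z\le2(|z|-|R|)_+$. Then use $|z_k|\le|Y-m_{k-1}|+|g_k-m_{k-1}|$ and $|R_{k-1}|\ge K|Y-m_{k-1}|$.

For the clipped rule, suppose first that $|r|\ge8\sqrt K\,s$. The case $r=0$ is then trivial. Otherwise the Cauchy–Schwarz inequality and $K\ge9$ give, for every $k$,

$$\operatorname{sign}(r)R_k\ge K|r|-K^{3/2}s\ge\tfrac78K|r|,\qquad W_k\le\tfrac12K|r|+\sqrt K|r|+Ks\le\tfrac78K|r|.$$

Hence every $\sigma_k$ equals $\operatorname{sign}(r)$, and $\mathcal R=0$.

Now suppose that $|r|<8\sqrt K\,s$. Define

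$$H(R,W)=\max_{|\sigma|\le1}\{\sigma R+W(1-\sigma^2)/2\}.$$

We have $H(R,W)\ge|R|$, with equality when $|R|\ge W$. The function is $1/2$-Lipschitz in $W$. For $W>0$ its derivative in $R$ is $\operatorname{clip}(R/W)$. Therefore

$$H(R_k,W_{k-1})-H(R_{k-1},W_{k-1})-\sigma_kz_k\le\min\Big\{\frac{z_k^2}{2W_{k-1}},2|z_k|\Big\}\le\frac{3z_k^2}{2W_{k-1}+|z_k|}\le3(W_k-W_{k-1}).$$

This also holds when $W_{k-1}=0$, because then $R_{k-1}=0$. Summation gives $\mathcal R\le\frac72(W_K-W_0)$. Since $(\sum z_k^2)^{1/2}\le\sqrt K|r|+Ks\le9Ks$,

$$W_K-W_0\le\frac{(9Ks)^2}{9Ks+K|r|/2}\le\frac{162Ks^2}{s+|r|}.$$

Finally, $s+|r|\le9\sqrt K\,s$ implies $D\ge300s^2/(s+|r|)$. Thus $\mathcal R\le2KD$. ∎

For the clipped rule, $D$ depends on the $K$ new fits only through $s$. The next lemma shows that such a term costs no more, statistically, than a single fit. It is an offset form of vector contraction (Maurer, 2016). The expectation $P$ always treats fitted functions as fixed.

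**Lemma S2.** *Let $p_1,\dots,p_l$ be a fixed probability vector. Let $\varphi(z,y,v)$, $v\in[-1,1]^l$, be bounded and satisfy $|\varphi(z,y,v)-\varphi(z,y,v')|\le|\Gamma(v-v')|$. Here $\Gamma$ is a fixed matrix whose $j$th column has Euclidean norm at most $Bp_j$, with $B\ge1$. For data-dependent $f_1,\dots,f_l\in\mathcal F$ and $0<\theta\le\mu$,*

$$\mathrm E(P_n-P)\varphi(Z,Y,f_1(Z),\dots,f_l(Z))\le\theta\,\mathrm E\sum_jp_j\|f_j-f^\circ\|^2+\frac{9B^2\mu^2\delta_n^2}{\theta}.$$

*Proof.* Put $\Pi=\theta\sum_jp_j\|f_j-f^\circ\|^2$. We bound the expected supremum of $(P_n-P)\varphi-\Pi$ over $\mathcal F^l$.

Given the data, $P_n$ is the conditional mean of the empirical measure of the chosen visits $(Z_i,Y_i)$. By Jensen's inequality we may use that measure instead. Symmetrization, followed by Jensen's inequality to pass from signs to normal multipliers, gives the bound

$$\mathrm E\sup\Big\{\frac{\sqrt{2\pi}}n\sum_i\xi_i\varphi(Z_i,Y_i,f_1(Z_i),\dots,f_l(Z_i))-\Pi\Big\}.$$

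The Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3) states that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum. Apply it conditionally on the data. We may replace the $i$th summand by $\sum_j\langle\boldsymbol\xi_i,\Gamma_j\rangle(f_j-f^\circ)(Z_i)$, where the $\boldsymbol\xi_i$ are independent standard normal vectors and $\Gamma_j$ is the $j$th column.

The supremum now splits into a sum over $j$. In the $j$th term the multipliers $\sqrt{2\pi}\langle\boldsymbol\xi_i,\Gamma_j\rangle$ have standard deviation at most $3Bp_j$. Increasing the standard deviation can only increase the expected supremum. The total is at most $\sum_j3Bp_j\,\mathcal G\{\theta/(3B)\}$, and Condition 3 applies. ∎

**Progress in one epoch.** Condition 1 gives, for $|f|\le1$,

$$\mathcal E(f)=P\int_{Q(Z)}^{f(Z)}\{F(y|Z)-\tau\}\,dy\ge\frac\mu2\|f-Q\|^2. \tag{S.2}$$

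The input of an epoch is $m=\sum_jp_jf_j$, where the $f_j$ are the initial value and the earlier fits, and the weights are deterministic. Put $\nu=\mu/18$, $h=f^\circ-m$, and

$$S=\sum_jp_j\|f_j-f^\circ\|^2,\qquad U=\frac1K\sum_k\|u_k\|^2,\qquad V=2\mathcal E(m)+\frac{3\nu}8S.$$

Define $S^+$ and $V^+$ in the same way from $m^+$. Then

$$S^+=\frac S2+\frac1{2K}\sum_k\|g_k-f^\circ\|^2\le\frac S2+U+\|h\|^2. \tag{S.3}$$

Comparing $g_k$ with $f^\circ$ in (2.1) gives

$$P_n\psi_k(f^\circ-g_k)\le\nu(P_nh^2-P_nu_k^2+\varepsilon).$$

Also $\psi_k(Y-f^\circ)\le\rho_\tau(Y-f^\circ)$, because $\psi_k\in[\tau-1,\tau]$. With (S.1), these facts yield $P_n\varphi\ge-\nu\varepsilon$, where

$$\varphi=\varphi_0-\frac\nu K\sum_ku_k^2,\qquad \varphi_0=\rho_\tau(Y-m)+\rho_\tau(Y-f^\circ)-2\rho_\tau(Y-m^+)+\nu h^2+D.$$

We next apply Lemma S2. Let $\Delta$ denote the change in a quantity when the values of the old and new fits at one point are changed, and put

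$$\mathcal N^2=(\Delta m)^2+(\Delta\bar g)^2+K^{-2}\sum_k(\Delta g_k)^2.$$

The matrix defining $\mathcal N$ has column norms $p_j$ for the old functions and $\sqrt2/K$ for the new ones. These are at most three times their weights in $m^+$.

For the clipped rule, $D$ is 600-Lipschitz in each of $r$ and $s$, and $|\Delta s|\le2\mathcal N$. Hence $|\Delta\varphi_0|\le C\mathcal N$. For the sign rule,

$$|\Delta D|\le(K+1)\Big(|\Delta m|+K^{-1}\sum_k|\Delta g_k|\Big),$$

so $|\Delta\varphi_0|\le CK^{3/2}\mathcal N$. Lemma S2 thus applies to $\varphi_0$ with $B=C$ or $B=CK^{3/2}$, respectively.

It also applies to each $-\nu u_k^2$ with $B=C$, using weight $p_j/2$ on $f_j$ and weight $1/2$ on $g_k$. Take $\theta=\nu/16$ in all applications and average over $k$. With $B$ the constant for $\varphi_0$, we obtain

$$-\mathrm E\,P\varphi\le\frac\nu8\mathrm ES^++CB^2\mu\delta_n^2+\nu\varepsilon. \tag{S.4}$$

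Suppose that $PD\le\nu U/2+D_0$ for a constant $D_0$. Then (S.3) and (S.4) give

$$\mathrm EV^+\le\mathrm E\Big\{\mathcal E(m)+\frac{3\nu}2\|h\|^2+\frac\nu4S\Big\}+\mathcal E(f^\circ)+D_0+CB^2\mu\delta_n^2+\nu\varepsilon.$$

By (S.2), $\|h\|^2\le4\{\mathcal E(m)+\mathcal E(f^\circ)\}/\mu$. Therefore

$$\mathrm EV^+\le\tfrac23\mathrm EV+\tfrac43\mathcal E(f^\circ)+D_0+CB^2\mu\delta_n^2+\nu\varepsilon. \tag{S.5}$$

**The three stages.** Put $e_n=\mu\delta_n^2+\mathcal E(f^\circ)+\mu\varepsilon$. Initially $V\le5$.

In Stage I we have $D\le600s$, so

$$PD\le600\sqrt{U/K}\le\nu U/2+C/(\mu K).$$

Since $2/3<4/5$, iterating (S.5) gives $\mathrm EV\le C/(\mu K_*)+Ce_n$ at the end of the stage, where $K_*=\min\{\kappa,(\mu\delta)^{-2}\}$. The stage uses at most $CK_*$ fits. If $\mu L\delta^2\ge1$, the bound is $C(\mu\delta^2+e_n)$. Otherwise it is $C(1/L+e_n)$.

In Stage II, integration over $Y$ given $Z$ gives

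$$PD\le\frac L{K(K-1)}\sum_k\|g_k-m_{k-1}\|^2\le\frac{4LU}{K-1}\le\frac{\nu U}2.$$

Here we used $\|g_k-m_{k-1}\|\le\|u_k\|+\sqrt U$ and $K-1\ge144\kappa$. So (S.5) holds with $D_0=0$ and $B^2\le C\kappa^3$. The stage ends with $\mathrm EV\le C(\mu\delta^2+e_n+\kappa^3\mu\delta_n^2)$.

In Stage III, $\int D\,dr\le1200s^2\log(18\sqrt K)$. Hence

$$PD\le1200\,LU\log(18\sqrt K)/K\le\nu U/2$$

if $C_0$ is large enough. So (S.5) holds with $D_0=0$ and $B\le C$. The stage multiplies the incoming bound by at most $\kappa^{-3}$ and adds at most $Ce_n$. It ends with $\mathrm EV\le C(\mu\delta^2+e_n)$.

At termination $2\mathcal E(\hat m)\le V$. The fits of the last epoch have total weight $1/2$, so $\mathrm E\|\hat f-f^\circ\|^2\le2\mathrm ES\le96\,\mathrm EV/\mu$. Together with (S.2) for $f^\circ$, this proves the risk bounds. The counts follow from the schedule, because $\log(1+x)\asymp x$ for $x\le1$ and $\log(1+x)\asymp1+\log x$ for $x\ge1$. ∎

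### S2. Proofs of Theorem 2.2 and Corollary 2.1

We hide $Q$ at the end of a chain of functions and show that each round reveals at most one link. Related arguments give lower bounds for boosting (Freund, 1995; Karbasi and Larsen, 2024), where the learner may return any adequate answer. Here the solver must return an exact minimizer.

**Step 1: four conditional laws.** Let $b=1/10$. Let $G$ be the odd continuous function with slope $L$ on $[0,b/\kappa]$ and slope $\mu$ beyond. For $a\in\{\pm1,\pm2\}$ define

$$F_a(y)=\tau+G(y)-\mu ba,\qquad|y|\le3/2.$$

Since $|F_a-\tau|\le1.8\mu$, positive mass remains on both sides. Spread each tail mass uniformly over the adjacent interval of length $1/\mu$. The densities are at most $L$ and have the form $\pi_0+a\pi_1$. The $\tau$th quantile $q(a)$ is odd in $a$, with $q(1)=b/\kappa$ and $q(2)=b(1+1/\kappa)$.

Let $A$ be symmetric on $\{\pm1,\pm2\}$ with $P(|A|=2)=1/(\kappa+1)$, and write $q=q(A)$. Direct calculation gives

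$$0<\frac qA<b,\qquad\frac{2b}\kappa<\mathrm E(Aq)<\frac{3b}\kappa,\qquad \mathrm Eq^2>\frac{b^2}\kappa,\qquad q(2)>2q(1). \tag{S.6}$$

Convolve all four laws with a symmetric, infinitely differentiable density of small support. The densities remain affine in $a$ and at most $L$, and they remain at least $\mu$ on $[-1,1]$. The quantile remains odd in $a$, and (S.6) persists if the support is small enough in terms of $\kappa$. We use these smoothed laws from now on. They satisfy Conditions 1 and 2.

Set

$$\lambda=\frac{\mathrm Eq^2}{\mathrm E(Aq)},\qquad\vartheta=\frac{\{\mathrm E(Aq)\}^2}{\mathrm EA^2\,\mathrm Eq^2}.$$

By (S.6), we have $\lambda\le b$ and $1/(2\kappa)\le\vartheta\le9/\kappa$. The strict Cauchy–Schwarz inequality gives $\vartheta<1$.

If $Y$ has law $F_A$ given $A$, then for every function $v$,

$$\mathrm E\{v(A)\mid Y\}=\mathrm Ev(A)+\frac{\pi_1(Y)}{\pi_0(Y)}\mathrm E\{Av(A)\}.$$

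Let $I$ be an independent Bernoulli$(\vartheta)$ variable. Our choices give $\vartheta\lambda\mathrm EA^2=\mathrm E(Aq)$ and $\vartheta\lambda^2\mathrm EA^2=\mathrm Eq^2$. By symmetry of $A$,

$$\mathrm E\{(\lambda AI)^d\mid Y\}=\mathrm E(q^d\mid Y),\qquad d=1,2. \tag{S.7}$$

Thus no quadratic loss chosen from $Y$ separates $q$ from $\lambda AI$ in expectation.

**Step 2: a random instance.** Let $Z$ be uniform on $\{1,\dots,N\}$, with $N\ge16n^2/\epsilon_T$. Independently for each $z$, draw a copy $A(z)$ of $A$ and an independent level $J(z)\ge1$ with $P\{J(z)>j\}=(1-\vartheta)^j$. Given $Z=z$, let $Y$ have law $F_{A(z)}$. Define

$$g_j(z)=q(A(z))I\{J(z)<j\}+\lambda A(z)I\{J(z)=j\},\qquad g_\infty=Q.$$

These functions take values in $\mathcal I=[-1/5,1/5]$. Let $\Lambda=C_1\kappa^2\log(MT/\epsilon_T)$, where $C_1$ is a large absolute constant. Put $\Lambda_j=\Lambda(1-\vartheta)^{j-T}$ and $\Lambda_\infty=0$. The class $\mathcal F$ is the union of the compact convex sets

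$$\mathcal F_j=\Big\{f:|f|\le1,\ \sum_{z=1}^N\{f(z)-g_j(z)\}^2\le\Lambda_j\Big\},\qquad j\in\{1,\dots,T,\infty\}.$$

The solver takes the smallest $j$ for which $\mathcal F_j$ contains a global minimizer. It returns the minimizer in $\mathcal F_j$ that is closest to $g_j$.

The Cauchy–Schwarz inequality and the Gaussian maximal inequality give

$$\mathcal G(0)\le\sqrt{\Lambda_1/n}+\sqrt{2\log(T+1)/n}.$$

Condition 3 holds whenever $\delta_n^2\ge\mathcal G(0)/\mu$. Since $\Lambda_1\le\Lambda/(200\kappa\epsilon_T)$, this proves the second part of (2.4) for every realization of the instance.

**Step 3: one query.** Let $\mathcal H_k$ be generated by the data, the internal randomness, and the set $\{z:J(z)<k\}$ with its values of $J$ and $A$. We claim that, if the $Z_i$ are distinct, every $\mathcal H_k$-measurable query satisfies

$$P\Big(\min_{\mathcal F_k}\mathrm{RSS}>\min_{\mathcal F_j}\mathrm{RSS}\ \Big|\ \mathcal H_k\Big)\le4e^{-c\Lambda/\kappa^2},\qquad k\le T,\quad j\in\{k+1,\dots,T,\infty\}. \tag{S.8}$$

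All expectations in this step are conditional on $\mathcal H_k$. Put $\eta=1-(1-\vartheta)^{j-k}\ge\vartheta$, so that $\Lambda_j=(1-\eta)\Lambda_k$. The pairs $(V_i,V_i')=(g_k(Z_i),g_j(Z_i))$ are independent across $i$.

If $J(Z_i)<k$, then $V_i=V_i'$ is constant. Otherwise $V_i$ has the law of $\lambda AI$ given $Y=Y_i$. The law of $V_i'$ is a mixture of this law, with weight $1-\eta$, and the law of $q$ given $Y=Y_i$, with weight $\eta$. By (S.7), $V_i$ and $V_i'$ have the same first two moments.

For $\zeta\ge0$ define

$$\ell_i(v)=\min_{|x|\le1}\{\zeta w_i(t_i-x)^2+(x-v)^2\}.$$

The minimizer is $x_i(v)=\operatorname{clip}\{(\zeta w_it_i+v)/(1+\zeta w_i)\}$. Put $e_i(v)=x_i(v)-v$. This function is nonincreasing and 1-Lipschitz, it satisfies $|e_i|\le6/5$ on $\mathcal I$, and $\ell_i'=-2e_i$. The function $\Sigma(\zeta)=\sum_i\mathrm Ee_i(V_i)^2$ is continuous on $[0,\infty]$ and vanishes at zero.

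Suppose first that $\Sigma(\infty)\le(1-\eta/4)\Lambda_k$. At $\zeta=\infty$, Bernstein's inequality gives $\sum_ie_i(V_i)^2\le\Lambda_k$, except with probability $\exp(-c\eta^2\Lambda_k)$. Then $\mathcal F_k$ contains a minimizer of RSS over all functions bounded by one. Since $\eta\ge1/(2\kappa)$ and $\Lambda_k\ge\Lambda$, (S.8) follows.

Otherwise choose $0<\zeta<\infty$ with $\Sigma(\zeta)=(1-\eta/4)\Lambda_k$. Call $i$ *saturated* if $|x_i(v)|=1$ for some $v\in\mathcal I$.

- If $i$ is not saturated, then on $\mathcal I$ the function $\ell_i$ is quadratic and $e_i$ is affine. Hence $\mathrm E\ell_i(V_i)=\mathrm E\ell_i(V_i')$ and $\mathrm Ee_i(V_i')^2=\mathrm Ee_i(V_i)^2$.
- If $i$ is saturated, then $|e_i|\ge2/5$ on $\mathcal I$. So there are at most $25\Lambda_k/4$ such indices, and for each of them $\mathrm Ee_i(V_i')^2\le9\,\mathrm Ee_i(V_i)^2$. On $\mathcal I$, the function $\ell_i$ exceeds its tangent at zero by an amount in $[0,1/25]$. The mixture representation and the equality of means give $\mathrm E\{\ell_i(V_i)-\ell_i(V_i')\}\le\eta/25$.

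It follows that $\sum_i\mathrm E\{\ell_i(V_i)-\ell_i(V_i')\}\le\eta\Lambda_k/4$. Monotonicity of $e_i$ gives

$$|\ell_i(V_i)-\ell_i(V_i')|\le\max\{|e_i(V_i)|,|e_i(V_i')|\}.$$

These differences are therefore bounded, and their variances sum to at most $10\Lambda_k$. The variables $e_i(V_i)^2$ are also bounded, and their variances sum to at most $2\Lambda_k$. By Bernstein's inequality, except with probability $4\exp(-c\eta^2\Lambda_k)$,

$$(1-\eta/2)\Lambda_k\le\sum_ie_i(V_i)^2\le\Lambda_k,\qquad\sum_i\{\ell_i(V_i)-\ell_i(V_i')\}\le\eta\Lambda_k/2.$$

On this event let $f$ equal $x_i(V_i)$ at each $Z_i$ and $g_k$ elsewhere. Then $f\in\mathcal F_k$. For every $f'\in\mathcal F_j$,

$$\zeta\,\mathrm{RSS}(f)=\sum_i\ell_i(V_i)-\sum_ie_i(V_i)^2\le\sum_i\ell_i(V_i')-\Lambda_j\le\zeta\,\mathrm{RSS}(f').$$

The last inequality follows from the definitions of $\ell_i$ and $\mathcal F_j$. This proves (S.8).

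**Step 4: all rounds.** We may assume that the output is clipped to $[-1,1]$. Consider a modified run in which the solver in round $k$ is restricted to $\mathcal F_1\cup\dots\cup\mathcal F_k$. By induction, its queries in round $k$ are $\mathcal H_k$-measurable, and its output is $\mathcal H_{T+1}$-measurable.

If $z$ is not in the sample and $J(z)>T$, then $Q(z)$ has conditional variance $\mathrm Eq^2$ given $\mathcal H_{T+1}$. Averaged over instances, the risk of the modified run is thus at least

$$(1-n/N)(1-\vartheta)^T/(100\kappa)\ge\tfrac32\epsilon_T.$$

The actual and modified runs coincide unless two of the $Z_i$ are equal, or an event in (S.8) occurs for a query of the modified run. This has probability at most

$$n^2/N+4MTe^{-c\Lambda/\kappa^2}\le\epsilon_T/8$$

when $C_1$ is large. The loss is at most 4, so the average risk of the actual run is at least $\epsilon_T$. Some instance has at least this risk. ∎

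**Proof of Corollary 2.1.** For the upper bound, obtain an initial value from one fit. Apply Theorem 2.1 without Stage III, with $\delta$ reduced by an absolute factor and $\delta'$ small. Then use $\log(1+ax)\le a\log(1+x)$ for $a\ge1$.

For the lower bound, apply Theorem 2.2 with $\kappa'=\min\{\kappa,1/(600\delta^2)\}\ge2$, with $M=T$, and with $n$ so large that $\delta_n\le\delta'$. If $\kappa'<18$, use the instances for $\kappa=2$ instead. In both cases $\delta^2\ge e^{-CT/\kappa'}/(200\kappa')$, so

$$T\ge c\kappa'\log\{1/(200\kappa'\delta^2)\}.$$

If $\kappa'=\kappa$, the right side is of the stated order. Otherwise it is at least $c/\delta^2\ge c\kappa\log\{1+1/(\kappa\delta^2)\}$. ∎

### S3. Proof of Theorem 3.1

If $|g|\le2$ and $0<\theta\le1/2$, then

$$\mathrm Ee^{\theta\xi g(Z)}=Pe^{\theta^2g^2/2}\le e^{\theta^2\|g\|^2}.$$

The exponential maximal inequality therefore gives $\mathcal G(\theta)\le\log|\mathcal F|/(n\theta)$ for a finite class.

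In general, apply this bound to a $\delta$-net with $\theta/2$ in place of $\theta$. Control the differences from the net by Dudley's entropy integral. For $\theta\le\mu$,

$$\mathcal G(\theta)\le\frac{2\log N(\delta,\mathcal F)}{n\theta}+\theta\delta^2+O\big(n^{-1/2}\delta^{1-1/(2\omega)}\big).$$

With $\delta=n^{-\omega/(2\omega+1)}$, the right side is $O(\delta^2/\theta)$. So Condition 3 holds with $\delta_n=O(\delta)$, and Theorem 2.1 with $f^\circ=Q$ completes the proof. ∎
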